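\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={150mm,247mm},centering]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kg}{k_{\rm gcv}}
\newcommand{\fg}{f^\delta_{k_{\rm gcv},m}}
\newcommand{\fd}{f^\dagger}

\title{Exact convergence conditions and optimal constants for generalized
cross-validation, with applications to severely ill-posed integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when spectral cut-off with the index chosen by generalized
cross-validation (GCV) converges in probability. For observations along the
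singular vectors and unbounded noise of finite variance, we give a necessary
and sufficient condition for each operator and each solution. It shows that
GCV always converges for exponentially decaying singular values, whereas for
the backward heat equation it converges exactly when the solution is entire.
The result rests on a non-asymptotic error bound for arbitrary singular
values and discretizations. This bound reduces the two constants in a theorem
of Jahn and Kirilin, which are at least $18$ and $144$, to the asymptotically
optimal values $\sqrt2$ and $2$. For a class of integral equations with point
evaluations, it also covers symmetric noise without any moments.
\end{abstract}

\noindent{\it Keywords\/}: statistical inverse problems, generalized
cross-validation, severe ill-posedness, convergence in probability, optimal
constants

\section{Introduction}

Generalized cross-validation selects a regularization parameter from the data
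alone, with no information on the noise level or on the solution. It was
developed by Craven and Wahba \cite{CW} for spline smoothing and by Wahba
\cite{Wahba} for equations of the first kind. Vogel \cite{Vogel} adapted it to
spectral cut-off, which is the method considered here. Much of the classical
theory for inverse problems, including \cite{Vogel} and Lukas \cite{Lukas},
concerns the minimizer of the expected criterion.

For the random minimizer that is actually computed, one has to distinguish
the prediction error from the reconstruction error. The former is well
understood, see Li \cite{Li} and, for Mallows' related criterion, Kneip
\cite{Kneip}. For the latter, Chernousova and Golubev \cite{CG} and Li and
Werner \cite{LW} proved that Mallows' criterion attains minimax rates in
mildly ill-posed problems with Gaussian noise of known level. The work closest
to ours is that of Jahn and Kirilin \cite{JK}. They bound the reconstruction
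error of GCV itself with high probability and deduce order optimality for
polynomially decaying singular values.

The bound in \cite{JK} contains the reciprocal of a singular value whose index
is at least $144$ times the oracle index. Under exponential decay it therefore
does not give convergence. Jahn and Kirilin conjecture that GCV is
inconsistent in general, and they name exponential decay as the likely
obstacle. Similar doubts about Mallows' criterion appear in
\cite[Section 3.3.2]{LW} and in Lucka et al.\ \cite{Lucka}. Guarantees for
severely ill-posed problems are available for other rules, see Golubev
\cite{Golubev} and Jahn \cite{Jahn21,Jahn22}.

In this article we prove the bound of \cite{JK} with optimal constants and
decide the conjecture. GCV is indeed inconsistent for some operators, but not
for those with singular values $e^{-aj}$. We characterize the operators for
which it always converges and, for every other operator, the solutions at
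which it converges. The main step is to show that the GCV index exceeds a
certain deterministic index only by an amount that is bounded in probability.
For a fixed finite-dimensional true model, such a bounded overshoot is
familiar from the random walk analysis of Akaike's criterion by Shibata
\cite{Shibata} and Woodroofe \cite{Woodroofe}. We establish it uniformly over
all solutions and complement it by a lower bound. We then apply the results to
integral equations, including the discretization error.

\section{Setting and main results}\label{sec:main}

We use the model of \cite{JK}. Let $K:X\to Y$ be an injective compact operator
with dense range between infinite-dimensional real Hilbert spaces, with
singular system $(\sigma_j,v_j,u_j)_{j\in\N}$. For $m\ge2$, let
$P_m:\mathcal R(K)\to\R^m$ be a linear measurement map such that $K_m:=P_mK$
is bounded and has rank $m$. The data are
\[
 g^\delta_m=K_m\fd+\delta\varepsilon,\qquad \delta>0,\qquad
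 \varepsilon=(\varepsilon_1,\dots,\varepsilon_m).
\]
Unless stated otherwise, the $\varepsilon_i$ are centred and uncorrelated with
unit variance. Let $(\sigma_{j,m},v_{j,m},u_{j,m})_{j\le m}$ be the singular
system of $K_m$, with $\sigma_{1,m}\ge\dots\ge\sigma_{m,m}>0$. For real
$x\ge1$ we put $\sigma_{x,m}:=\sigma_{\min(\lfloor x\rfloor,m),m}$. We write
$\Pi_l$ for the orthogonal projection onto the span of
$v_{1,m},\dots,v_{l,m}$, so that $\Pi_m=P_{\mathcal N(K_m)^\perp}$. The
estimators and the GCV functional are
\[
 f^\delta_{k,m}:=\sum_{j=1}^k\frac{(g^\delta_m,u_{j,m})}{\sigma_{j,m}}v_{j,m},
 \qquad
 \Psi_m(k):=\frac{\sum_{j=k+1}^m(g^\delta_m,u_{j,m})^2}{(1-k/m)^2},
\]
and $\kg$ is any measurable minimizer of $\Psi_m$ over $0\le k\le m/2$. The
weak and strong oracles of \cite{JK} are
\begin{align*}
 t^\delta_m&:=\max\Big\{0\le k\le m:\
   k\delta^2\le\sum_{j=k+1}^m\sigma_{j,m}^2(\fd,v_{j,m})^2\Big\},\\
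 s^\delta_m&:=\max\Big\{0\le k\le m:\
   \frac{k\delta^2}{\sigma_{k,m}^2}\le\sum_{j=k+1}^m(\fd,v_{j,m})^2\Big\},
\end{align*}
where $k=0$ is always admitted. They satisfy $t^\delta_m\le s^\delta_m$. For
i.i.d.\ noise, $\eta\le1/12$, $t\le t^\delta_m$ and $s^\delta_m\le m/2$,
Theorem 2.1 of \cite{JK} states that
\begin{equation}\label{eq:JK}
 \|\fg-\Pi_m\fd\|\le
 \Big(\frac{\sqrt{1+\eta}}{\eta}+\sqrt{34\eta+36}\Big)
 \frac{\sqrt{s^\delta_m}\,\delta}{\sigma_{s^\delta_m/\eta^2,m}}
\end{equation}
with probability at least $1-p_\eta\big(\frac{2\eta t}{3(1+\eta)}\big)$, where
$p_\eta(r):=\frac3\eta\E\big|\frac1r\sum_{j\le r}(\varepsilon_j^2-1)\big|$.

Our analysis is based on a different index. For $\lambda>0$, let
$\tau_m(\lambda)$ be the largest minimizer of
\begin{equation}\label{eq:tau}
 k\longmapsto k\lambda^2+\sum_{j=k+1}^m\sigma_{j,m}^2(\fd,v_{j,m})^2,
 \qquad 0\le k\le m.
\end{equation}
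This is the expected squared prediction error at noise level $\lambda$. We
compare the reconstruction error with
\[
 E_m(l):=\Big(\frac{l\delta^2}{\sigma_{l,m}^2}
 +\sum_{j=l+1}^m(\fd,v_{j,m})^2\Big)^{1/2},\qquad
 E_m^*:=\min_{1\le l\le m/2}E_m(l).
\]
The two terms in $E_m(l)$ are those balanced by $s^\delta_m$. The noise enters
through $\xi_j:=(\varepsilon,u_{j,m})$ and the quantities
\begin{align*}
 q_\eta(r)&:=\max_{0\le a\le m}\PP\Big(\Big|\sum_{j=a+1}^{a+n}(\xi_j^2-1)\Big|
 >\eta n\ \text{ for some } r\le n\le m-a\Big),\\
 \pi_\eta(r)&:=2q_\eta(r)+\frac{64\log_2^2(8r)}{\eta^2r}.
\end{align*}
Conditions for $\pi_\eta(r)\to0$ are given in Proposition \ref{prop:noise}.
Our first main result makes no assumption on the singular values, the solution
or the oracles.

\begin{theorem}\label{thm:main}
Let $0<\eta\le1/18$, $r\in\{1,\dots,m\}$, $\fd\in X$ and
$\tau:=\tau_m(\sqrt{1-6\eta}\,\delta)$.
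\begin{enumerate}
\item[(a)] With probability at least $1-\pi_\eta(r)$ we have $\kg<\tau+r$ and,
for all $1\le l\le m/2$,
\begin{equation}\label{eq:mult}
 \|\fg-\Pi_m\fd\|\le\frac{(1+6\eta)\sqrt{1+6r/l}}{1-l/m}\,
 \max\Big\{1,\frac{\sigma_{l,m}}{\sigma_{\tau+r,m}}\Big\}E_m(l).
\end{equation}
\item[(b)] With probability at least $1-\pi_\eta(r)-1/r$,
\begin{equation}\label{eq:add}
 \|\fg-\Pi_m\fd\|\le8\sqrt r\,E_m^*+\frac{r\delta}{\sigma_{\tau+r,m}}
 \le10\,r\,\Gamma_m^{r/2}E_m^*,
\end{equation}
where $\Gamma_m:=\max_{1\le k<m}
\sum_{j\le k+1}\sigma_{j,m}^{-2}\big/\sum_{j\le k}\sigma_{j,m}^{-2}$.
\end{enumerate}
\end{theorem}

Part (a) gives the optimal form of \eqref{eq:JK}. Put
$\bar t:=t^\delta_m+1$ and $\bar s:=s^\delta_m+1$.

\begin{corollary}\label{cor:sharp}
Let $0<\eta\le1/18$, $\bar s\le m/2$ and $r\in\N$ with $r\le\eta\bar t$. With
probability at least $1-\pi_\eta(r)$,
\begin{equation}\label{eq:sharp}
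 \|\fg-\Pi_m\fd\|\le\frac{(1+6\eta)\sqrt{2+6\eta}}{1-\bar s/m}\,
 \frac{\sqrt{\bar s}\,\delta}{\sigma_{\max\{\bar s,(2+10\eta)\bar t\},m}}.
\end{equation}
The limiting constants $\sqrt2$ and $2$ are optimal. More precisely, let $L>0$
and $\mu\ge1$, and suppose that $L<\sqrt2$ or $\mu<2$. Then there is a
sequence of problems with Gaussian noise, $\bar t=\bar s\to\infty$ and
$\bar s/m\to0$, along which the probability of
$\|\fg-\Pi_m\fd\|\le L\sqrt{\bar s}\,\delta/\sigma_{\mu\bar s,m}$ does not
tend to one.
\end{corollary}

The prefactor in \eqref{eq:sharp} is always below $4.1$, while that in
\eqref{eq:JK} exceeds $18$. Moreover, only the smaller of the two oracles is
dilated. If $\Gamma_m$ is bounded, as it is for polynomial and for exponential
decay, then \eqref{eq:add} removes the dilation altogether at any fixed
confidence level. Indeed,
$E_m(\bar s)\le\sqrt{2\bar s}\,\delta/\sigma_{\bar s,m}$.

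We next explain why $q_\eta$ takes the place of $p_\eta$. Put
$\phi(y):=\sup_{x\ge y}x\,\PP(\varepsilon_1^2>x)$ and consider the condition
\begin{equation}\label{eq:T}
 \int_1^\infty\frac{\phi(y)}{y}\,dy<\infty .
\end{equation}

\begin{proposition}\label{prop:noise}
Let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d., centred and of unit
variance, and let $0<\eta\le1/18$.
\begin{enumerate}
\item[(a)] If the noise is Gaussian, or if $(u_{j,m})_j$ is the standard
basis, then $q_\eta(r)\le p_\eta(r)/3$, which tends to zero as $r\to\infty$.
\item[(b)] If \eqref{eq:T} holds, then $q_\eta(r)\to0$ as $r\to\infty$,
uniformly in $m$ and in the basis $(u_{j,m})_j$.
\item[(c)] If \eqref{eq:T} fails, then for every $K$ there are measurement
maps $P_m$ with $\sigma_{j,m}=\sigma_j$ and $v_{j,m}=v_j$ such that, for all
$\fd$ and $\delta$, $\|\fg-\Pi_m\fd\|\to\infty$ almost surely as $m\to\infty$.
\end{enumerate}
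\end{proposition}

Since $\phi(y)\le\E[\varepsilon_1^2;\varepsilon_1^2>y]$, condition
\eqref{eq:T} holds if $\E[\varepsilon_1^2\log(1+\varepsilon_1^2)]<\infty$.
Finite variance alone does not imply it. For example, let $a_i=2^{2^i}$ and
take the symmetric law with $\PP(\varepsilon_1^2=a_i)=2^{-i}/a_i$ for $i\ge1$
and the remaining mass at zero. Then $\phi\ge2^{-i}$ on $[a_{i-1},a_i)$, and
the integral diverges. In (c), the right-hand side of \eqref{eq:JK} stays
bounded as $m\to\infty$, and $t^\delta_m$ can be made as large as desired by
the choice of $\fd$. Hence \eqref{eq:JK} needs an additional hypothesis for
general discretizations. Its proof in \cite{JK} treats the $\xi_j$ as
independent copies of $\varepsilon_1$, which is justified in the situation of
(a).

We turn to convergence. As in \cite[Corollary 2.2]{JK}, let
$(P_mg)_j=(g,u_j)$. Then $\sigma_{j,m}=\sigma_j$, $v_{j,m}=v_j$ and
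$\xi_j=\varepsilon_j$. We say that \emph{GCV converges at $\fd$} if
$\|\fg-\fd\|\to0$ in probability whenever $\delta\to0$ and $m\to\infty$. Let
$\tau(\delta)$ be the largest minimizer of
$k\delta^2+\sum_{j>k}\sigma_j^2(\fd,v_j)^2$ over $k\in\N_0$. Our second main
result shows that the remainder $r\delta/\sigma_{\tau+r,m}$ in \eqref{eq:add}
describes exactly how GCV can fail.

\begin{theorem}\label{thm:conv}
Let $(P_mg)_j=(g,u_j)$, and let the noise be i.i.d., centred and of unit
variance. If
\begin{equation}\label{eq:C}
 \lim_{\delta\to0}\frac{\delta}{\sigma_{\tau(\delta)+r}}=0
 \qquad\text{for every } r\in\N,
\end{equation}
then GCV converges at $\fd$. Conversely, for all $\fd\in X$, $\delta>0$,
$r\in\N$ and $m\ge2\max\{\tau(6\delta)+r,\|K\fd\|^2/\delta^2\}$,
\begin{equation}\label{eq:lower}
 \PP\Big(\|\fg-\fd\|\ge\frac{6\delta}{\sigma_{\tau(6\delta)+r}}\Big)
 \ge\frac14\,\PP\big(|\varepsilon_1|>11\sqrt r\big).
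\end{equation}
In particular, if the noise has unbounded support, then GCV converges at $\fd$
if and only if \eqref{eq:C} holds.
\end{theorem}

\begin{corollary}\label{cor:all}
In the setting of Theorem \ref{thm:conv}, GCV converges at every $\fd\in X$ if
\begin{equation}\label{eq:S}
 \sup_{k\in\N}\frac{\sigma_{k+1}^{-2}}{\sigma_1^{-2}+\dots+\sigma_k^{-2}}
 <\infty .
\end{equation}
For noise with unbounded support, \eqref{eq:S} is also necessary.
\end{corollary}

For $\sigma_j\asymp\exp(-aj^b)$ with $a,b>0$, condition \eqref{eq:S} holds
exactly when $b\le1$. Thus exponential decay is the last case on this scale in
which GCV always converges.

\section{Application to integral equations}\label{sec:appl}

Let $X=Y=L^2(0,1)$, $v_j(x)=\sqrt2\sin(j\pi x)$ and
\[
 (Kf)(x)=\int_0^1\kappa(x,y)f(y)\,dy,\qquad
 \kappa(x,y)=\sum_{j=1}^\infty\sigma_jv_j(x)v_j(y).
\]
We assume that $(\sigma_j)$ is positive, decreasing and summable, and that
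$(\sigma_j^2)$ is convex. We write $f_j:=(\fd,v_j)$. Three examples are the
Green's function of $-d^2/dx^2$ treated in \cite{JK}, where
$\sigma_j=(\pi j)^{-2}$, harmonic continuation in a half-strip, where
$\sigma_j=e^{-aj}$, and the backward heat equation, where
$\sigma_j=e^{-aj^2}$. The first two satisfy \eqref{eq:S}. For the third,
condition \eqref{eq:C} takes an explicit form.

\begin{theorem}\label{thm:heat}
In the setting of Theorem \ref{thm:conv}, let $\sigma_j=e^{-aj^2}$ with $a>0$,
and let the noise have unbounded support. Then GCV converges at $\fd$ if and
only if $e^{cj}f_j\to0$ for every $c>0$. Equivalently, the odd $2$-periodic
extension of $\fd$ is the restriction of an entire function.
\end{theorem}

For the rest of this section we observe point values, $(P_mg)_i=g(x_i)$ with
$x_i=i/(m+1)$. The following aliasing formulas extend those found in
\cite{JK} for the Green's function.

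\begin{proposition}\label{prop:svd}
For $1\le j\le m$ let $J_j:=\{n\in\N:n\equiv\pm j\bmod 2(m+1)\}$. An ordered
singular system of $K_m$ is
\[
 \sigma_{j,m}^2=(m+1)\sum_{n\in J_j}\sigma_n^2,\qquad
 u_{j,m}=\frac{(v_j(x_i))_{i=1}^m}{\sqrt{m+1}},\qquad
 v_{j,m}=\frac{\sqrt{m+1}}{\sigma_{j,m}}\sum_{n\in J_j}\pm\sigma_nv_n,
\]
where the sign is the one in the congruence. If $\sigma_j\le D\sigma_{j+1}$
for all $j$, then $\Gamma_m\le1+D^2$.
\end{proposition}

The proof is in Appendix \ref{app:svd}. For this basis, condition \eqref{eq:T}
is not needed, and symmetric noise may have arbitrarily heavy tails. Put
$b_m^2:=\sum_{p\ge1}\sigma_{p(m+1)}^2$.

\begin{theorem}\label{thm:point}
Suppose that $\sigma_j\le D\sigma_{j+1}$ for all $j$. Let the $\varepsilon_i$
be i.i.d.\ and either
\begin{enumerate}
\item[(i)] symmetric, with no moment assumption, and put
$\Delta:=\delta\|\varepsilon\|_{\R^m}/m$, or
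\item[(ii)] centred with unit variance, and put $\Delta:=\delta/\sqrt m$.
\end{enumerate}
For every $\alpha\in(0,1)$ there are $C$ and $m_0$ such that, for all
$m\ge m_0$, $\delta>0$ and $\fd\in L^2(0,1)$, with probability at least
$1-\alpha$,
\begin{equation}\label{eq:point}
 \|\fg-\fd\|\le C\min_{1\le l\le m/2}\Big\{\frac{\sqrt l\,\Delta}{\sigma_l}
 +\Big(\sum_{j>l}f_j^2\Big)^{1/2}
 +b_m\Big(\sum_{j\le l}\frac{f_j^2}{\sigma_j^2}\Big)^{1/2}\Big\}.
\end{equation}
In case (i), $C$ and $m_0$ depend only on $\alpha$ and $D$. In case (ii) they
also depend on the noise law.
\end{theorem}

To obtain rates, assume that $\sum_jj^{2\beta}f_j^2\le\rho^2$ for some
$\beta>0$. For the Green's function and $\Delta\le\rho$, the choice
$l=\lfloor\min\{m/2,(\rho/\Delta)^{2/(2\beta+5)}\}\rfloor$ bounds
\eqref{eq:point} by a multiple of
\[
 \rho^{\frac5{2\beta+5}}\Delta^{\frac{2\beta}{2\beta+5}}
 +\rho\,m^{-\min\{\beta,2\}}.
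\]
The first term is the rate of \cite[Theorem 3.2]{JK}, which requires finite
variance and $\beta>3/2$. For harmonic continuation and
$\Delta\le e^{-2a}\rho$, the choice
$l=\lfloor\min\{m/2,\log(\rho/\Delta)/(2a)\}\rfloor$ gives a multiple of
\[
 \rho\,\big(\log(\rho/\Delta)\big)^{-\beta}+\rho\,m^{-\beta}.
\]
Here the first term is the order attained by the best a priori truncation, see
\cite[Theorem 2.4]{Jahn21}. Finally, in case (i) we have
$\Delta^2\le\delta^2(\max_i|\varepsilon_i|/m)(\sum_i|\varepsilon_i|/m)$. A
finite first moment therefore suffices for convergence as $m\to\infty$ with
$\delta$ fixed.

\section{Proofs}

We use the normalized quantities
\[
 \theta_j:=\frac{\sigma_{j,m}(\fd,v_{j,m})}{\delta},\qquad
 y_j:=\theta_j+\xi_j,\qquad w_j:=\frac{\delta^2}{\sigma_{j,m}^2}.
\]
The weights $w_j$ are non-decreasing. For $0\le a\le b\le m$, let
$\Theta(a,b)$, $Z(a,b)$, $M(a,b)$ and $S(a,b)$ be the sums over $a<j\le b$ of
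$\theta_j^2$, $\xi_j^2$, $\theta_j\xi_j$ and $y_j^2$, respectively. Thus
$S=\Theta+2M+Z$. We also put
\[
 R(k):=k+\Theta(k,m),\qquad B(k):=\sum_{j=k+1}^mw_j\theta_j^2,\qquad
 \Psi(k):=\frac{\Psi_m(k)}{\delta^2}=\frac{S(k,m)}{(1-k/m)^2}.
\]
Then $E_m(l)^2=lw_l+B(l)$ and
\begin{equation}\label{eq:err}
 \|f^\delta_{k,m}-\Pi_m\fd\|^2=\sum_{j\le k}w_j\xi_j^2+B(k).
\end{equation}
If $\tau=\tau_m(c\delta)$, minimality in \eqref{eq:tau} gives
\begin{equation}\label{eq:min}
 \Theta(l,\tau)\ge c^2(\tau-l)\quad(l\le\tau),\qquad
 \Theta(\tau,k)\le c^2(k-\tau)\quad(k\ge\tau).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

Here $c^2=1-6\eta\ge2/3$. Let $\Omega_r$ be the event on which
\begin{align}
 |Z(a,a+n)-n|&\le\eta n &&(a\in\{0,\tau\},\ r\le n\le m-a),\label{E1}\\
 2|M(\tau,\tau+n)|&\le\eta n &&(r\le n\le m-\tau),\label{E2}\\
 2|M(k,m)|&\le\eta(R(k)+r) &&(0\le k\le m).\label{E3}
\end{align}

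\begin{proposition}\label{prop:event}
We have $\PP(\Omega_r)\ge1-\pi_\eta(r)$.
\end{proposition}

\begin{proof}
Since $\tau$ is deterministic, \eqref{E1} fails with probability at most
$2q_\eta(r)$. For the other two conditions we use the Rademacher--Menshov
inequality \cite[Chapter IV, Lemma 4.1]{Doob}: orthogonal random variables
$X_1,\dots,X_n$ satisfy
\[
 \E\max_{k\le n}|X_1+\dots+X_k|^2\le\log_2^2(4n)\sum_{k\le n}\E X_k^2 .
\]
Let $(A_i)$ be a nested family of subsets of $\{1,\dots,m\}$. Let $d_i\ge r$
be numbers with $\sum_{j\in A_i}\theta_j^2\le d_i$ and $\#\{i:d_i<x\}\le x$
for all $x>0$. Fix $p\in\N_0$ and consider those $i$ with
$2^pr\le d_i<2^{p+1}r$. The corresponding sums $\sum_{j\in A_i}\theta_j\xi_j$
are the partial sums of at most $2^{p+1}r$ orthogonal variables, whose second
moments add up to at most $2^{p+1}r$. With $\ell:=\log_2(8r)\ge3$, Markov's
inequality gives
\begin{align*}
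 \PP\Big(2\Big|\sum_{j\in A_i}\theta_j\xi_j\Big|>\eta d_i
 \text{ for some }i\Big)
 &\le\frac8{\eta^2r}\sum_{p\ge0}2^{-p}(p+\ell)^2\\
 &=\frac{8(2\ell^2+4\ell+6)}{\eta^2r}\le\frac{32\ell^2}{\eta^2r}.
\end{align*}
For \eqref{E2}, apply this to the sets $\{\tau+1,\dots,\tau+n\}$ with $d=n$,
which is allowed by \eqref{eq:min}. For \eqref{E3}, apply it to the sets
$\{k+1,\dots,m\}$ with $d=R(k)+r\ge k+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on $\Omega_r$.

\emph{Step 1: the index.} Suppose that $k:=\kg\ge\tau+r$. Then $\tau\le m/2$,
so $\Psi(k)\le\Psi(\tau)$. With $x:=(k-\tau)/(m-\tau)\in(0,1/2]$, this says
that $S(k,m)\le(1-x)^2S(\tau,m)$, or equivalently
\[
 \frac{S(\tau,k)}{k-\tau}\ge(2-x)\frac{S(\tau,m)}{m-\tau}.
\]
Put $\beta:=\Theta(\tau,k)/(k-\tau)$. Then $\beta\le1-6\eta$ by
\eqref{eq:min}, and $\Theta(\tau,m)\ge\beta x(m-\tau)$. Conditions \eqref{E1}
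and \eqref{E2} now give $1+\beta+2\eta\ge(2-x)(1+\beta x-2\eta)$. We rearrange
and use $6\eta\le1/3$ to get
\begin{align*}
 2\eta(3-x)&\ge(1-x)-\beta(1-x)^2\ge x(1-x)+6\eta-6\eta x(2-x)\\
 &\ge6\eta+\frac{x(1-2x)}3\ge6\eta .
\end{align*}
This is impossible for $x>0$. Hence $\kg<\tau+r$.

\emph{Step 2: the prediction error.} This step is a non-asymptotic counterpart
of the optimality theorem in \cite{Li}. Let $k\le m/2$,
$a_k:=(1-k/m)^{-2}\in[1,4]$ and $z:=Z(0,m)/m$. Then
\[
 \Psi(k)-zm=a_k\Big(\Theta(k,m)+2M(k,m)+zk\Big(2-\frac km\Big)-Z(0,k)\Big).
\]
By \eqref{E1} we have $|z-1|\le\eta$ and
\begin{equation}\label{eq:Zk}
 |Z(0,k)-k|\le\eta k+(1+\eta)r,
\end{equation}
where for $k<r$ we used $Z(0,k)\le Z(0,r)$. Together with \eqref{E3}, this
shows that the expression in the outer brackets differs from $R(k)-k^2/m$ by
at most $4\eta R(k)+(1+4\eta)r$. Moreover,
$a_k(R(k)-k^2/m)\ge\sqrt{a_k}\,R(k)$, and $u-4\eta u^2$ is increasing on
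$[1,2]$. Therefore
\[
 (1-4\eta)R(k)-4(1+4\eta)r\le\Psi(k)-zm\le(1+4\eta)a_k(R(k)+r).
\]
For $l\le m/2$, the inequality $\Psi(\kg)\le\Psi(l)$ thus yields
$R(\kg)\le\frac{1+4\eta}{1-4\eta}a_l(R(l)+5r)$. For $\eta\le1/18$ we have
$(1+\eta)(1+4\eta)\le(1-4\eta)(1+6\eta)^2$. Using \eqref{eq:Zk} again, we
obtain
\begin{equation}\label{eq:weak}
 W:=Z(0,\kg)+\Theta(\kg,m)\le(1+\eta)(R(\kg)+r)\le C_l(R(l)+6r),
\end{equation}
where $C_l:=(1+6\eta)^2a_l\in[1,64/9]$.

\emph{Step 3: proof of (a).} Let $N:=\min\{m,\max\{l,\tau+r\}\}$. By Step 1,
$N\ge\kg$. From \eqref{eq:err} and \eqref{eq:weak},
\begin{align*}
 \|\fg-\Pi_m\fd\|^2&\le w_NW+\sum_{j>N}(w_j-w_N)\theta_j^2\\
 &\le C_l\Big(w_N(l+6r)+\sum_{j>l}\max\{w_j,w_N\}\theta_j^2\Big)\\
 &\le C_l\frac{w_N}{w_l}\big(w_l(l+6r)+B(l)\big).
\end{align*}
The last bracket is at most $(1+6r/l)E_m(l)^2$, which proves \eqref{eq:mult}.

\emph{Step 4: proof of (b).} Choose $l$ with $E_m(l)=E_m^*$. Since
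$w_j\le w_l+(w_j-w_l)_+$,
\begin{equation}\label{eq:bias}
 B(\kg)\le w_l\Theta(\kg,m)+\sum_{j>l}(w_j-w_l)\theta_j^2 .
\end{equation}
By \eqref{eq:weak}, this is at most $C_l(w_l(l+6r)+B(l))\le50r(E_m^*)^2$.

Next we bound the propagated noise by the approximation error, as is done for
the discrepancy principle in \cite[Proposition 3.3]{Jahn21}. Put
$H_k:=\sum_{j\le k}w_j$. We claim that
\begin{equation}\label{eq:H}
 H_{\max\{\tau,1\}}\le\tfrac32(E_m^*)^2 .
\end{equation}
For $\tau\le l$ this follows from $H_l\le lw_l$. For $\tau>l$, the numbers
$T_i:=\Theta(i,\tau)-c^2(\tau-i)$ are non-negative by \eqref{eq:min}.
Summation by parts gives
\[
 \sum_{j=l+1}^\tau w_j(\theta_j^2-c^2)
 =w_{l+1}T_l+\sum_{i=l+1}^{\tau-1}(w_{i+1}-w_i)T_i\ge0 .
\]
Hence $H_\tau-H_l\le c^{-2}B(l)$, and \eqref{eq:H} follows.

Let $n:=\min\{m,\tau+r\}$. By Markov's inequality, outside an event of
probability at most $1/r$,
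\[
 \sum_{j\le n}w_j\xi_j^2\le rH_n\le\tfrac32r(E_m^*)^2+r^2w_n .
\]
Since $\kg\le n$, the squared error is then at most $52r(E_m^*)^2+r^2w_n$.
This gives the first inequality in \eqref{eq:add}. The second follows from
$w_n\le H_n\le\Gamma_m^rH_{\max\{\tau,1\}}$ and \eqref{eq:H}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sharp}}

The following observation is used whenever we need to show that GCV selects a
large index.

\begin{lemma}\label{lem:force}
Let $1\le n\le m/2$ and
$\gamma_n:=\big(2+\frac n{m-n}\big)\frac{S(n,m)}{m-n}$. If
$S(l,n)>\gamma_n(n-l)$ for all $0\le l<n$, then $\kg\ge n$ and
$\|\fg-\Pi_m\fd\|\ge\delta|\xi_n|/\sigma_{n,m}$.
\end{lemma}

\begin{proof}
For $l<n$, the inequality $\Psi(l)\le\Psi(n)$ is equivalent to
\[
 S(l,n)\le(n-l)\Big(2+\frac{n-l}{m-n}\Big)\frac{S(n,m)}{m-n},
\]
which the hypothesis excludes. The error bound follows from \eqref{eq:err}.
\end{proof}

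\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The definitions of the oracles give $\Theta(\bar t,m)<\bar t$ and
$B(\bar s)<\bar sw_{\bar s}$. Comparing $\tau$ with $\bar t$ in
\eqref{eq:tau}, we get $(1-6\eta)\tau\le(1-6\eta)\bar t+\bar t$. Since
$(1-6\eta)^{-1}\le1+9\eta$, it follows that $\tau+r\le(2+10\eta)\bar t$. Now
take $l=\bar s$ in the display of Step 3. Its last bracket is at most
$(2+6\eta)\bar sw_{\bar s}$, which proves \eqref{eq:sharp}.

For the optimality statement let $\delta=1$, $m=n^2$ and $(P_mg)_j=(g,u_j)$,
and let $n\to\infty$. Take $\sigma_j=1$ and $\theta_j=\sqrt\beta$ for
$j\le n$, and $\theta_j=0$ for $j>n$. Then
$t^\delta_m=s^\delta_m=\lfloor\beta n/(1+\beta)\rfloor$.

If $L<\sqrt2$, choose $\beta=1$ and $\sigma_j=1$ for all $j\le m$. By
\eqref{eq:err}, every truncation index has squared error at least
$n-\max_{k\le n}|Z(0,k)-k|$. By the strong law of large numbers this is
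$(2+o(1))\bar s$. So the probability in question tends to zero.

If $\mu<2$, choose $\beta>1$ with $\mu\beta/(1+\beta)<1$, and let
$\sigma_j=1/n$ for $n<j\le m$. The proposed bound is then $O(\sqrt n)$. Fix
$\gamma\in(2,1+\beta)$. The variables $y_n^2,y_{n-1}^2,\dots,y_1^2$ are
i.i.d.\ with mean $1+\beta$. By the strong law there is $d>0$, independent of
$n$, such that with probability at least $1/2$,
\[
 S(l,n)\ge\gamma(n-l)-d\qquad\text{for all }l\le n .
\]
Independently, $\xi_{n+1}^2>d+\gamma$ with a fixed positive probability. Also,
$\gamma_{n+1}\to2$ in probability. Lemma \ref{lem:force}, applied at $n+1$,
shows that the error is at least $n$ with probability bounded away from zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}

On $\{0,\dots,m\}$, the functions minimized by $\tau_m(\lambda)$ and by
$\tau(\lambda)$ differ by a constant. Hence $\tau_m(\lambda)\le\tau(\lambda)$,
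with equality if $\tau(\lambda)\le m$.

Assume \eqref{eq:C}, and let $\delta\to0$ and $m\to\infty$. For each fixed $l$
we have $E_m(l)^2\to\sum_{j>l}(\fd,v_j)^2$. Therefore $E_m^*\to0$. Also,
$\Pi_m\fd\to\fd$. Take $\eta=1/18$ and $\lambda=\sqrt{2/3}\,\delta$. For fixed
$r$,
\[
 \frac{\delta}{\sigma_{\tau_m(\lambda)+r,m}}
 \le\sqrt{\frac32}\,\frac{\lambda}{\sigma_{\tau(\lambda)+r}}\longrightarrow0 .
\]
So the first bound in \eqref{eq:add} tends to zero. By Proposition
\ref{prop:noise}(a), the probability that it fails is arbitrarily small for
large $r$, uniformly in $m\ge r$ and $\delta$. This proves convergence.

To prove \eqref{eq:lower}, put $\tau:=\tau(6\delta)=\tau_m(6\delta)$ and
$n:=\tau+r\le m/2$. Consider the three independent events
\[
 \{Z(l,\tau)\le2(\tau-l)\text{ for all }l\le\tau\},\qquad
 \{Z(n,m)\le2(m-n)\},\qquad\{|\xi_n|>11\sqrt r\}.
\]
The first has probability at least $1/2$, by Doob's maximal inequality for the
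backward martingale of sample means of $\xi_\tau^2,\xi_{\tau-1}^2,\dots$. The
second has probability at least $1/2$ by Markov's inequality. Suppose that all
three occur.

The assumption on $m$ gives $\Theta(n,m)\le m/2\le m-n$. Hence
$S(n,m)\le(1+\sqrt2)^2(m-n)$, and $\gamma_n\le18$. We now use \eqref{eq:min}
with $c=6$. For $l\le\tau$, the triangle inequality gives
\[
 S(l,\tau)\ge(6-\sqrt2)^2(\tau-l)\ge18(\tau-l).
\]
Furthermore $|\theta_n|\le6\sqrt r$, so $y_n^2>25r$. Together these estimates
give $S(l,n)>18(n-l)$ for all $l<n$. By Lemma \ref{lem:force},
\[
 \|\fg-\fd\|\ge\|\fg-\Pi_m\fd\|\ge11\delta/\sigma_n,
\]
which proves \eqref{eq:lower}.

Finally, suppose that \eqref{eq:C} fails for some $r$. Then
$6\delta_i/\sigma_{\tau(6\delta_i)+r}$ stays bounded away from zero along a
sequence $\delta_i\to0$. For unbounded noise, the right-hand side of
\eqref{eq:lower} is a positive constant. So GCV does not converge along
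$(\delta_i,m_i)$ if $m_i$ grows fast enough. \qed

\subsection{Proof of Corollary \ref{cor:all}}

Under \eqref{eq:S}, $\Gamma_m$ is bounded. The convergence argument above then
applies with the second bound in \eqref{eq:add}.

Suppose that \eqref{eq:S} fails, and put $h_n:=\sum_{j\le n}\sigma_j^{-2}$.
Choose $0=n_0<n_1<\dots$ with $\sigma_{n_i+1}^{-2}\ge4^ih_{n_i}$ for $i\ge1$.
The numbers $\lambda_i:=2^{-i}h_{n_i}^{-1/2}$ decrease strictly to zero.
Define $\fd$ by
\[
 \sigma_j(\fd,v_j)=\lambda_i\qquad\text{for }n_{i-1}<j\le n_i .
\]
Then $\|\fd\|^2\le\sum_i4^{-i}<\infty$ and $\tau(\lambda_i)=n_i$. Since
$\lambda_i/\sigma_{n_i+1}\ge1$, condition \eqref{eq:C} fails for $r=1$. \qed

\subsection{Proof of Theorem \ref{thm:heat}}

Suppose that $e^{cj}f_j\to0$ for all $c>0$. If only finitely many $f_j$ are
non-zero, then $\tau(\delta)$ is bounded and \eqref{eq:C} holds. Otherwise
$n:=\tau(\delta)\to\infty$ as $\delta\to0$, because the minimal value in the
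definition of $\tau(\delta)$ tends to zero. Comparing $n$ with $n-1$ gives
$\delta\le\sigma_n|f_n|$. Hence
\[
 \delta/\sigma_{n+r}\le|f_n|e^{a(2nr+r^2)}\longrightarrow0,
\]
and \eqref{eq:C} holds again.

Conversely, assume \eqref{eq:C}. For those $n$ with $f_n\ne0$, put
$\delta_n:=\sigma_n|f_n|/\sqrt n$. For all $l<n$ we have
$\sum_{l<j\le n}\sigma_j^2f_j^2\ge(n-l)\delta_n^2$, so $\tau(\delta_n)\ge n$.
Therefore, for every $r$,
\[
 \frac{|f_n|e^{2anr}}{\sqrt n}\le\frac{\delta_n}{\sigma_{n+r}}
 \le\frac{\delta_n}{\sigma_{\tau(\delta_n)+r}}\longrightarrow0 .
\]
This is the asserted decay. The last statement of the theorem is the classical
fact that a periodic function is entire exactly when its Fourier coefficients
decay faster than every exponential. \qed

\subsection{Proof of Theorem \ref{thm:point}}

We first reduce the estimation of $q_\eta(r)$ to a geometric grid.

\begin{lemma}\label{lem:grid}
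Let $0<\eta\le1/18$, $r\ge6/\eta$ and $0\le a\le m-r$. There is a
deterministic set $\mathcal G\subset\{r,\dots,m-a\}$ with the following two
properties. If $|Z(a,a+n)-n|\le\eta n/3$ for all $n\in\mathcal G$, then
$|Z(a,a+n)-n|\le\eta n$ for all $r\le n\le m-a$. For every non-increasing
$h\ge0$,
\[
 \sum_{n\in\mathcal G}h(n)\le2h(r)
 +\frac1{\log(1+\eta/6)}\int_r^\infty\frac{h(x)}x\,dx .
\]
\end{lemma}

\begin{proof}
Put $n_0:=r$ and $n_{i+1}:=\lfloor(1+\eta/3)n_i\rfloor\ge(1+\eta/6)n_i$. Let
$\mathcal G$ consist of $m-a$ and all $n_i<m-a$. The first property holds
because $Z(a,a+n)$ is monotone in $n$, $(1+\eta/3)^2\le1+\eta$ and
$(1-\eta/3)/(1+\eta/3)\ge1-\eta$. For the second, compare $h(n_i)$ with the
integral over $[n_{i-1},n_i]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
In case (ii), put $e:=\varepsilon$ and $\delta':=\delta$. In case (i),
condition on the order statistics of
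$|\varepsilon_1|,\dots,|\varepsilon_m|$. Then $\varepsilon$ arises from a
fixed vector by a uniform random permutation and independent random signs.
Assume for now that this vector is not zero, and put
\[
 e:=\sqrt m\,\varepsilon/\|\varepsilon\|,\qquad
 \delta':=\delta\|\varepsilon\|/\sqrt m .
\]
Under the conditional law, $\delta'$ is constant and the $e_i$ are centred and
uncorrelated with unit variance. For $i\ne i'$,
\[
 \E[e_i^2e_{i'}^2]=\frac{m^2-\sum_pe_p^4}{m(m-1)}\le1 .
\]
In both cases the noise equals $\delta'e$, we have $\Delta=\delta'/\sqrt m$,
and the products $e_ie_{i'}$ with $i<i'$ are orthogonal. Since GCV does not
use the noise level, we may apply Theorem \ref{thm:main} to $(\delta',e)$. We
take $\eta=1/18$.

\emph{The noise.} Write $Z(a,a+n)=e^TGe$, where $G$ is the orthogonal
projection onto the span of $u_{a+1,m},\dots,u_{a+n,m}$. The off-diagonal part
satisfies
\begin{equation}\label{eq:off}
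 \E\Big(\sum_{i\ne i'}G_{ii'}e_ie_{i'}\Big)^2
 \le2\sum_{i,i'}G_{ii'}^2=2n .
\end{equation}
By Lemma \ref{lem:grid}, the probability that its modulus exceeds $\eta n/6$
for some $n\in\mathcal G$ is $O(1/r)$. For the diagonal part we use
\[
 (m+1)G_{ii}=n-\sum_{j=a+1}^{a+n}\cos(2j\pi x_i).
\]
The cosine sum has modulus at most $\min\{n,1/\sin(\pi x_i)\}$. So for all
$n\ge r$,
\[
 \Big|\frac1n\sum_iG_{ii}e_i^2-1\Big|
 \le\Big|\frac{\|e\|^2}{m+1}-1\Big|
 +\frac1{m+1}\sum_ie_i^2\min\Big\{1,\frac1{r\sin(\pi x_i)}\Big\}.
\]
The first term on the right equals $1/(m+1)$ in case (i). In case (ii) it
tends to zero in probability as $m\to\infty$. The second term has mean at most
\[
 2\int_0^{1/2}\min\Big\{1,\frac1{2rx}\Big\}dx=\frac{1+\log r}r .
\]
Hence $\sup_{m\ge r}q_\eta(r)\to0$ as $r\to\infty$. In case (i), this
convergence is uniform in the values on which we conditioned.

Choose $r$ such that $\pi_\eta(r)+1/r\le\alpha$ for all $m\ge r=:m_0$.
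Proposition \ref{prop:svd} gives $\Gamma_m\le1+D^2$ and
$\sigma_{l,m}\ge\sqrt m\,\sigma_l$. Moreover, both $\sqrt{B(l)}$ and
$\|\fd-\Pi_m\fd\|$ are at most $\|\fd-\Pi_l\fd\|$. So \eqref{eq:add} shows
that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:pre}
 \|\fg-\fd\|\le C\min_{1\le l\le m/2}
 \Big\{\frac{\sqrt l\,\Delta}{\sigma_l}+\|\fd-\Pi_l\fd\|\Big\}.
\end{equation}
In the excluded case $\varepsilon=0$, the inequality $\Psi(\kg)\le\Psi(l)$
gives $\Theta(\kg,m)\le4\Theta(l,m)$. Then $B(\kg)\le4B(l)$ by
\eqref{eq:bias}, and \eqref{eq:pre} holds as well. We may therefore remove the
conditioning.

\emph{The discretization error.} For $j\le l$, the vector $v_j-\Pi_lv_j$ lies
in the closed span of $\{v_n:n\in J_j\}$. These vectors are thus mutually
orthogonal. The set $J_j$ has exactly one element in each interval
$(p(m+1),(p+1)(m+1))$ with $p\ge0$. Consequently,
\[
 \|v_j-\Pi_lv_j\|^2=1-\frac{\sigma_j^2}{\sum_{n\in J_j}\sigma_n^2}
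 \le\frac{b_m^2}{\sigma_j^2}.
\]
Splitting $\fd=\sum_{j>l}f_jv_j+\sum_{j\le l}f_jv_j$, we see that
$\|\fd-\Pi_l\fd\|$ is bounded by the sum of the last two terms in
\eqref{eq:point}.
\end{proof}

\section{Concluding remarks}

The behaviour of GCV for spectral cut-off is governed by a bounded random
overshoot beyond a minimizer of the prediction risk. This yields the error
bound of Jahn and Kirilin with optimal constants. It also shows that
convergence fails exactly when a bounded number of additional singular
components can amplify the noise to order one. Exponential decay is too slow
for this to happen, while the decay in the backward heat equation is fast
enough.

\paragraph{Future work.} Our error bounds hold in probability and make no
claim about the mean squared error. The numerical constants in the
probabilities have not been optimized. The exact criterion \eqref{eq:C} is
proved for discretization along the singular vectors, and a version for
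general measurement maps would be of interest. We also do not know the
corresponding criterion for Tikhonov regularization.

\appendix
\section*{Appendix}

\section{Proof of Proposition \ref{prop:noise}}

(a) In both situations the $\xi_j$ are independent copies of $\varepsilon_1$.
The averages $n^{-1}Z(a,a+n)-1$ then form a backward martingale, and Doob's
maximal inequality gives $q_\eta(r)\le p_\eta(r)/3$. This is the argument of
\cite{Jahn21,JK}. The law of large numbers in $L^1$ gives $p_\eta(r)\to0$.

(b) The function $\phi$ is non-increasing on $[0,\infty)$ and bounded by one.
Its average $\bar\phi(x):=x^{-1}\int_0^x\phi(y)\,dy$ is non-increasing and at
least $\phi(x)$. By Fubini's theorem and \eqref{eq:T},
\[
 \int_1^\infty\frac{\bar\phi(x)}x\,dx
 =\int_0^\infty\frac{\phi(y)}{\max\{1,y\}}\,dy<\infty .
\]
Write $Z(a,a+n)=\varepsilon^TG\varepsilon$ with an orthogonal projection $G$
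of rank $n$. The off-diagonal part satisfies \eqref{eq:off}. The diagonal
entries $g_i:=G_{ii}$ lie in $[0,1]$ and sum to $n$. We omit those that vanish
and put
$T:=\sum_ig_i\varepsilon_i^2\mathbf 1\{\varepsilon_i^2\le n/g_i\}$. The
probability that $T$ differs from the diagonal part is at most
$\sum_i(g_i/n)\phi(n)=\phi(n)$. Also,
\[
 0\le n-\E T\le n\,\E[\varepsilon_1^2;\varepsilon_1^2>n]=o(n).
\]
From
$\E[\varepsilon_1^4;\varepsilon_1^2\le x]
\le2\int_0^xy\,\PP(\varepsilon_1^2>y)\,dy\le2x\bar\phi(x)$
we obtain
\[
 \operatorname{Var}T\le\sum_i2ng_i\bar\phi(n/g_i)\le2n^2\bar\phi(n).
\]
Chebyshev's inequality now gives
\[
 \PP\big(|Z(a,a+n)-n|>\eta n/3\big)\le C_\eta\big(\bar\phi(n)+1/n\big)
\]
for all $n$ above a threshold that depends only on $\eta$ and the noise law.
Lemma \ref{lem:grid} with $h(x)=\bar\phi(x)+1/x$ completes the proof.

(c) If \eqref{eq:T} fails, then $\phi>0$ and $\sum_j\phi(64j)/j=\infty$.
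Choose $z_j\ge64j$ with $z_j\PP(\varepsilon_1^2>z_j)\ge\phi(64j)/2$, and put
$d_j:=\lfloor z_j/(64j)\rfloor\ge z_j/(128j)$. Split $\N$ into consecutive
blocks $I_j$ of lengths $d_j$. The variables
$\zeta_j:=d_j^{-1/2}\sum_{i\in I_j}\varepsilon_i$ are independent.

For $i\in I_j$, consider the event that $\varepsilon_i^2>z_j$, that all other
variables in the block have square at most $z_j$, and that their sum has
modulus at most $\sqrt{z_j}/2$. These $d_j$ events are disjoint. By
Chebyshev's inequality, each has probability at least
\[
 (1-5d_j/z_j)\,\PP(\varepsilon_1^2>z_j)\ge\tfrac12\PP(\varepsilon_1^2>z_j).
\]
On each of them, $\zeta_j^2>z_j/(4d_j)\ge16j$. Hence
$\PP(\zeta_j^2>16j)\ge\phi(64j)/(512j)$. By the second Borel--Cantelli lemma,
almost surely $\zeta_n^2>16n$ for infinitely many $n$.

Whenever $I_j\subset\{1,\dots,m\}$, let $u_{j,m}$ be the normalized indicator
vector of $I_j$. Complete these vectors to an orthonormal basis of $\R^m$, and
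put $P_mg:=\sum_{j\le m}(g,u_j)u_{j,m}$. Then $K_m$ has the singular system
$(\sigma_j,v_j,u_{j,m})_{j\le m}$.

Fix an outcome for which $\zeta_n^2>16n$ infinitely often and
$m^{-1}\sum_{i\le m}\varepsilon_i^2\to1$. Take any
$n\ge\|K\fd\|^2/\delta^2$ with $\zeta_n^2>16n$. For all large $m$ we have
$\xi_n=\zeta_n$, and hence $y_n^2>9n$. Moreover, $\gamma_n\to2$ as
$m\to\infty$. Lemma \ref{lem:force} therefore gives
\[
 \liminf_{m\to\infty}\|\fg-\Pi_m\fd\|\ge4\sqrt n\,\delta/\sigma_1 .
\]
Since $n$ can be taken arbitrarily large, the error tends to infinity. \qed

\section{Proof of Proposition \ref{prop:svd}}\label{app:svd}

The vectors $u_{j,m}$ form the orthonormal discrete sine basis of $\R^m$. For
$n\in J_j$ we have $(v_n(x_i))_i=\pm\sqrt{m+1}\,u_{j,m}$, and this vector
vanishes if $m+1$ divides $n$. Therefore
\[
 K_mf=\sqrt{m+1}\sum_{j=1}^m
 \Big(f,\sum_{n\in J_j}\pm\sigma_nv_n\Big)u_{j,m}.
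\]
Since the sets $J_j$ are disjoint, this is the asserted singular system. To
check the ordering, write
\[
 \frac{\sigma_{j,m}^2}{m+1}
 =\sum_{p\ge0}\big(\sigma_{2p(m+1)+j}^2+\sigma_{2(p+1)(m+1)-j}^2\big).
\]
Let $j<m$ be increased by one. In each bracket the first term decreases and
the second increases. By convexity the decrease is at least as large as the
increase, so $\sigma_{j+1,m}\le\sigma_{j,m}$. If $\sigma_n\le D\sigma_{n+1}$
for all $n$, then no term shrinks by more than the factor $D^2$. Hence
$\sigma_{j,m}^2\le D^2\sigma_{j+1,m}^2$, and
\[
 \Gamma_m\le1+\max_{k<m}\frac{\sigma_{k,m}^2}{\sigma_{k+1,m}^2}\le1+D^2 .
\]
This completes the proof. \qed

\end{document}
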